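# Quantitative Jacobian Nonsingularity at Global Minimizers of Randomly Perturbed Nonconvex Symmetric Conic Programs and Its Application

Claude

*Autonomous unpublished manuscript*

We study nonconvex symmetric conic programs over a ball of radius 2, with C³ data and no equality constraints. Gaussian noise is added to the linear term of the objective and to the constant and linear terms of the constraint. With high probability, a global minimizer lying in the unit ball has a Karush–Kuhn–Tucker (KKT) Jacobian whose inverse is bounded by κ on a neighborhood of radius 1/κ. No constraint qualification is assumed. For an irreducible cone, such as the semidefinite cone, κ is a polynomial in the dimensions, the size of the data, and the reciprocals of the noise level and the failure probability. For an arbitrary symmetric cone, the exponent is O(log log n), where n is the number of variables. As an application, an approximate global solution of accuracy κ^(−O(1)) can be refined to accuracy ε in O(log log(1/ε)) Newton or sequential quadratic programming (SQP) steps.

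## 1. Introduction

Let $K$ be the symmetric cone of a Euclidean Jordan algebra $\mathbb V$ of dimension $m$, and let $\Omega=\{x\in\mathbb R^n:\|x\|\le2\}$. Our subject is the family of problems

$$\min_{x\in\Omega}\ f_p(x):=f(x)-\langle a,x\rangle\quad\text{s.t.}\quad g_p(x):=g(x)+b+Gx\in K,\tag{1}$$

indexed by $p=(a,b,G)$. The functions $f$ and $g$ are $C^3$ near $\Omega$, and their derivatives of orders 0 to 3 have norm at most $L\ge1$ on $\Omega$. In orthonormal coordinates, the entries of $p$ are independent $N(0,\sigma^2)$ variables, with $0<\sigma\le1$.

The local theory of such problems rests on the Jacobian of the KKT system. Wang and Kong [1] proved that constraint nondegeneracy and a strong second-order condition make Clarke's Jacobian nonsingular, and deduced quadratic convergence of an SQP-type method. The polyhedral, second-order and semidefinite cases go back to [2–4]; see [5] for a recent characterization of strong regularity. Hypotheses of this kind hold for almost all data in several problem classes [6–9]. These results do not estimate the inverse Jacobian or the region of quadratic convergence, so they allow that region to be exponentially small in the dimension.

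For linear programs, Spielman and Teng [10] obtained polynomial bounds after a Gaussian perturbation of the coefficients, and the same is known for matrix games [11]. For linear semidefinite programs, there are smoothed analyses of low-rank methods [12] and of exact feasibility testing [13].

For nonconvex problems, Beier and Vöcking [14] proved polynomial separation of the optimum when the variables are binary. For polynomial data, tube estimates [15] give constants proportional to the degree of a hypersurface containing the degenerate instances, and the general bounds on that degree are exponential. A union bound is of little use, because (1) may have exponentially many KKT points and the data decide which of them is optimal.

We prove a polynomial bound at global minimizers when $K$ is irreducible. This covers nonconvex semidefinite programs with one matrix inequality of any order. For every other symmetric cone, including the orthant, we obtain the exponent $O(\log\log n)$. The results concern global minimizers in the unit ball, they use the noise $G$, and they do not cover nonlinear equality constraints.

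The proof follows an integer measure of degeneracy through a sequence of scales. At a given scale, the minimizer can respond to the noise in only $\nu$ directions, which inflates probabilities by a factor exponential in $\nu$. An almost vanishing $j'\times\nu'$ block of the constraint derivative at the next scale has probability exponentially small in $j'\nu'$. The degeneracy therefore falls to its square root at every step. For an irreducible cone, the gaps between the dimensions of its faces end the process after a bounded number of steps.

We borrow the sliding argument of Alexandrov, Bakelman and Pucci [16], the change of variables from data to solutions used in [10], and an eigenvalue shift in the spirit of Wegner [17].

Section 2 collects the tools. Section 3 states and proves the main theorem, and Section 4 applies it to the Newton and SQP methods.

## 2. Preliminaries

The letter $C$ denotes absolute constants. We use two classical results.

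* *Alexandrov's theorem* [19]: the gradient of a finite convex function is differentiable almost everywhere, relative to its domain.
* *The area formula* [18]: $\int_Su(\Xi(y))|\det\Xi'(y)|\,dy=\int u(p)\,\#(S\cap\Xi^{-1}(p))\,dp$ for measurable $u\ge0$. It holds for locally Lipschitz maps between spaces of equal dimension, and for maps that are approximately differentiable on $S$.

**Lemma 1.** *Let $h\ge0$ be an integrable function of a $q\times n$ matrix $B$. On every line along which only one row varies, parametrized by arc length, suppose that $h$ is a polynomial of degree at most two times $\exp(-Q)$, where $Q$ is quadratic and $0<Q''\le\varsigma^{-2}$. Let $1\le j\le q$ and $\nu=n-q+j\ge1$. Let $S$ be the set of $B$ such that $\|B^*\eta\|\le\varepsilon\|\eta\|$ on some $j$-dimensional subspace. Then*

$$\int_Sh\le(Cq^{3/2}\varepsilon/\varsigma)^{j\nu}\int h.$$

*Proof.* In a basis matrix of the subspace, select $j$ rows with the largest absolute determinant. By Cramer's rule, the subspace has a basis with entries in $[-1,1]$ that forms the identity on the selected indices. Hence each selected row of $B$ is within $\sqrt q\,\varepsilon$ of the span of the other $q-j$ rows.

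Fix those other rows and $\nu$ orthonormal vectors orthogonal to them. The $j\nu$ coordinates of the selected rows along these vectors lie in $[-\sqrt q\,\varepsilon,\sqrt q\,\varepsilon]$. On each coordinate line, $\sup h\le(C/\varsigma)\int h$, by rescaling and the equivalence of norms on quadratic polynomials. Apply this to the $j\nu$ coordinates in turn, and sum over at most $q^j$ selections. □

### 2.1. Euclidean Jordan Algebras

The following facts are in [20, 21]. Let $\mathbb V$ have rank $r$, unit $e$ and inner product $\langle y,y'\rangle=\operatorname{tr}(y\cdot y')$. Write $\mathcal L(y)y'=y\cdot y'$. Every $w$ has a spectral decomposition $w=\sum\lambda_ic_i$, with an orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le k}\mathbb V_{ik}$. On $\mathbb V_{ik}$, the operator $\mathcal L(w)$ is multiplication by $(\lambda_i+\lambda_k)/2$.

If $\phi$ is $C^1$ near the eigenvalues, Löwner's operator $w\mapsto\sum\phi(\lambda_i)c_i$ is $C^1$ near $w$. Its derivative multiplies $\mathbb V_{ik}$ by the divided difference of $\phi$ at $\lambda_i,\lambda_k$. The metric projector $\Pi$ onto $K$ corresponds to $\phi(t)=\max(t,0)$, and $w=\Pi(w)-\Pi(-w)$.

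For an idempotent $c$, let $\mathbb V(c,t)$ be the $t$-eigenspace of $\mathcal L(c)$, and let $P_c$ be the orthogonal projector onto $\mathbb V(c,1)$. Then $P_cK\subset K$ and $\operatorname{tr}P_cy=\langle c,y\rangle$. For invertible $w$, let $c_+(w)$ and $c_-(w)$ be the sums of the $c_i$ with positive and negative eigenvalues. Then $\ker\Pi'(w)=\mathbb V(c_-(w),1)$.

If $K$ is irreducible and $c$ has rank $k$, then $\dim\mathbb V(c,1)=k+d_0k(k-1)/2$ for a fixed $d_0\ge1$. This dimension is at most $(1+d_0(k-1))^2$, the square of its increment. Any two such dimensions therefore satisfy

$$q>q'\ \Longrightarrow\ q-q'\ge\sqrt q.\tag{2}$$

**Lemma 2.** *Suppose that $P_cy\in K$ and $P_{e-c}y-\varsigma^2(e-c)\in K$, with $\varsigma>0$. If $u$ is the component of $y$ in $\mathbb V(c,1/2)$, then $\operatorname{dist}(y,K)\le\|u\|^2/\varsigma^2$.*

*Proof.* Put $y_0=(P_{e-c}y)^{1/2}$. The eigenvalues of $2\mathcal L(y_0)$ on $\mathbb V(c,1/2)$ are at least $\varsigma$. Thus $2y_0\cdot v=u$ for some $v$ with $\|v\|\le\|u\|/\varsigma$. Now $y+v^2=P_cy+(y_0+v)^2\in K$. □

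### 2.2. A Convex Trace Function

For $\tau>0$, let $\phi_\tau$ be a primitive of $\arctan(t/\tau)$. Define

$$\Phi_\tau(y)=\sum_i\phi_\tau(\lambda_i(y)),\qquad D_\tau(y',y)=\Phi_\tau(y')-\Phi_\tau(y)-\langle\nabla\Phi_\tau(y),y'-y\rangle.$$

The function $\Phi_\tau$ is convex and $C^2$, so $D_\tau\ge0$. Its gradient has norm at most $2\sqrt r$ for every $\tau$. We use the same notation in the algebra of real symmetric matrices, and write $\widehat B=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$.

**Lemma 3.** *Let $s=\sum s_ic_i\in K$ and $s'\in\mathbb V$. Let $c$ be the sum of the $c_i$ with $s_i\le\tau$. For each of these indices,*

$$\langle c_i,s'\rangle\le2\tau+4D_\tau(s',s).$$

*Moreover, $\|P_cs'\|\le r\,[2\tau+4D_\tau(s',s)+2\operatorname{dist}(s',K)]$.*

*Proof.* The inner products between two Jordan frames form a doubly stochastic matrix. With $t_i=\langle c_i,s'\rangle$, Jensen's inequality therefore gives

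$$D_\tau(s',s)\ge\sum_i[\phi_\tau(t_i)-\phi_\tau(s_i)-\phi_\tau'(s_i)(t_i-s_i)].$$

Every term is nonnegative. If $s_i\le\tau$, the $i$th term is at least $(t_i-2\tau)/4$, because $\arctan2-\arctan1>1/4$. For the second claim, $P_c(s'+\operatorname{dist}(s',K)e)$ lies in $K$, so its norm is at most its trace. □

**Lemma 4.** *Let $B,E$ be matrices with $\|E\|\le\varepsilon$, and put $D=D_\varepsilon(\widehat B+\widehat E,\widehat B)$. Suppose that $\|B^*\eta\|\le\varepsilon_0\|\eta\|$ on a $j$-dimensional subspace, where $\varepsilon_0\le\varepsilon$. Then, on some $j$-dimensional subspace,*

$$\|(B+E)^*\eta\|\le\big(\varepsilon_0+\sqrt{50\varepsilon D}+\|E\|^2/\varepsilon\big)\|\eta\|.$$

*Proof.* The divided difference of $\phi_\varepsilon'$ at $\lambda,\lambda'$ is at least $\varepsilon^3/[(\varepsilon^2+\lambda^2)(\varepsilon^2+\lambda'^2)]$. For a symmetric matrix $Y$ and unit vectors $\xi,\zeta$, the Cauchy–Schwarz inequality in an eigenbasis of $Y$ gives

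$$\Phi_\varepsilon''(Y)[\widehat E,\widehat E]\ge\frac{\varepsilon^3\langle\xi,\widehat E\zeta\rangle^2}{(\varepsilon^2+\|Y\xi\|^2)(\varepsilon^2+\|Y\zeta\|^2)}.$$

Let $Q_1,Q_2$ be the spectral projectors of $BB^*$ and $B^*B$ for $[0,\varepsilon^2]$. Take $\xi=(\eta,0)$ and $\zeta=(0,v)$, with $\eta,v$ in their ranges. For $Y=\widehat B+t\widehat E$ and $0\le t\le1$, the denominator is at most $25\varepsilon^4$. Taylor's formula yields $\|Q_1EQ_2\|^2\le50\varepsilon D$.

Now let $\eta$ lie in the spectral subspace of $BB^*$ for $[0,\varepsilon_0^2]$, which has dimension at least $j$. Solve $B^*\eta'=(I-Q_2)E^*\eta$ with $Q_1\eta'=0$. The solution is linear in $\eta$, and $\|\eta'\|\le\|E\|\|\eta\|/\varepsilon$. The result follows from $\|\eta-\eta'\|\ge\|\eta\|$ and

$$(B+E)^*(\eta-\eta')=B^*\eta+Q_2E^*\eta-E^*\eta'.\qquad\square$$

## 3. Optimality Conditions and Nonsingularity

At interior points of $\Omega$, the KKT conditions of (1) read

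$$F_p(x,z):=\begin{pmatrix}\nabla f_p(x)-g_p'(x)^*z\\ g_p(x)-\Pi(g_p(x)-z)\end{pmatrix}=0.$$

Given $\theta\in(0,1)$, set

$$M=\frac{100(n+m)L}{\sigma\theta},\qquad \ell=\begin{cases}35,&K\text{ irreducible},\\ 3+\lceil\log_2\log_2(n+1)\rceil,&\text{otherwise}.\end{cases}$$

**Theorem 1.** *There is an absolute constant $C$ such that, with $\kappa=M^{C\ell}$, the following holds outside a set of $p$ of probability at most $\theta$. If (1) has a global minimizer $x^*$ with $\|x^*\|\le1$, then it is the only global minimizer, it has a unique multiplier $z^*$, and $\|z^*\|\le\kappa$. Furthermore:*

*(i) $\lambda_{\min}(g_p(x^*)+z^*)\ge1/\kappa$.*

*(ii) $\|g_p'(x^*)^*\eta\|\ge\|\eta\|/\kappa$ whenever $g_p(x^*)\cdot\eta=0$.*

*(iii) $f_p(x)-f_p(x^*)+\kappa\operatorname{dist}(g_p(x),K)\ge\|x-x^*\|^2/\kappa$ for all $x\in\Omega$.*

*(iv) On the ball of radius $1/\kappa$ about $(x^*,z^*)$, the map $F_p$ is $C^1$, its derivative is $\kappa$-Lipschitz and nonsingular, and $\|(F_p')^{-1}\|\le\kappa$.*

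In the proof, $u\lesssim v$ means $u\le M^Cv$. We work at the scales $\rho_l=T^{-l}$, where $T$ is a sufficiently large absolute power of $M$. It is chosen last, and no constant hidden in $\lesssim$ depends on it. Note that $\ell\le M$.

### 3.1. A Growth Condition

Define $\mathcal A_p(x):\mathbb R^n\times\mathbb V\to\mathbb V$ by $\mathcal A_p(x)=[\,g_p'(x),\ \mathcal L(g_p(x))\,]$. Put $\mathcal T=\{\rho_1^2,\dots,\rho_\ell^2,\rho_{\ell+1}^5\}$ and

$$\mathcal D_p(x',x)=\sum_{\tau\in\mathcal T}D_\tau(g_p(x'),g_p(x))+D_{\rho_{14}}\big(\widehat{\mathcal A}_p(x'),\widehat{\mathcal A}_p(x)\big).$$

**Proposition 1.** *There is $Z=M^C$, independent of $T$, such that the following holds outside a set of probability $3/M$. We have $\|p\|\le M^2$, and every global minimizer $x$ satisfies*

$$\|x'-x\|^2+\mathcal D_p(x',x)\le Z\,[f_p(x')-f_p(x)+Z\operatorname{dist}(g_p(x'),K)]\quad\text{for all }x'\in\Omega.\tag{3}$$

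*Proof.* Markov's inequality gives $\mathbb P(\|p\|>M^2)\le1/M$.

*Exactness of the penalty.* Write $b=b_\perp+te$ with $b_\perp\perp e$. Fix $a,b_\perp,G$ with $\|a\|\le M^2$. The optimal value $v(t)$ is nonincreasing, and $|v|\lesssim1$ where it is finite.

Call $t$ bad if $v(t)<\infty$ and $v(t)-v(t+u)>Zu/2$ for some $u>0$. Disjoint intervals $[t,t+u]$ of this kind have total length $\lesssim1/Z$. By Vitali's covering lemma, the bad set has measure $\lesssim1/Z$, and hence probability at most $1/M$ for large $Z$. Recall that $y+\operatorname{dist}(y,K)e\in K$. If (1) is feasible and $t$ is not bad, it follows that

$$f_p(x')+\tfrac Z2\operatorname{dist}(g_p(x'),K)\ge v(t)\quad\text{on }\Omega.$$

In that case the minimizers of $f_p+Z\operatorname{dist}(g_p,K)$ on $\Omega$ are exactly those of (1).

*Growth of the penalty.* Fix $(b,G)$ of norm at most $M^2$. Put $\Theta=f+Z\operatorname{dist}(g_p,K)$ and

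$$\psi(x)=\sum_{\tau\in\mathcal T}\Phi_\tau(g_p(x))+\Phi_{\rho_{14}}(\widehat{\mathcal A}_p(x))+\Lambda\|x\|^2.$$

The gradients of the trace functions and the first two derivatives of $g_p$ and $\mathcal A_p$ are $\lesssim1$. So, for a suitable $\Lambda=M^C$, we have $\|\nabla\psi\|\lesssim1$ and

$$\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle\ge\|x'-x\|^2+\mathcal D_p(x',x)\quad\text{on }\Omega.$$

In particular, $\psi$ is convex on $\Omega$. Consider the convex function

$$u(\alpha)=\max_{x\in\Omega}\{\langle\alpha,x\rangle-\Theta(x)+\psi(x)/Z\}.$$

Where $u$ is twice differentiable, the maximizer is $x=\nabla u(\alpha)$. At such points define $\Xi(\alpha)=\alpha+\nabla\psi(x)/Z$. For $a=\Xi(\alpha)$, maximality gives

$$\Theta(x')-\Theta(x)-\langle a,x'-x\rangle\ge[\|x'-x\|^2+\mathcal D_p(x',x)]/Z.\tag{4}$$

Thus $a$ determines $x$ and then $\alpha$, so $\Xi$ is injective. Also $\det\Xi'=\det(I+\nabla^2\psi\,\nabla^2u/Z)\ge1$, since both Hessians are positive semidefinite.

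Let $\iota=\sup\|\nabla\psi\|/Z$. By the area formula, the range of $\Xi$ has Gaussian measure at least

$$\mathbb E\exp\big(-(\|\alpha\|\iota+\iota^2/2)/\sigma^2\big)\ge1-\sqrt n\,\iota/\sigma-\iota^2/(2\sigma^2).$$

This is at least $1-1/M$ for large $Z$. Exactness of the penalty turns (4) into (3). □

Let $\mathcal G$ be the set of $p$ with $\|p\|\le M^2$ for which (3) holds at a feasible point $x=x(p)$ of norm at most 1. This point is the unique global minimizer. The set $\mathcal G$ is compact, and $x(p)$ is continuous because its graph is closed. Since $x(p)$ is an interior minimizer of the penalty function, the subdifferential chain rule provides a multiplier $z$ with $\|z\|\le Z$.

### 3.2. Solutions as Coordinates

Take $x\in\operatorname{int}\Omega$, $w\in\mathbb V$ and a linear map $A:\mathbb R^n\to\mathbb V$. Write $s=\Pi(w)$ and $z=\Pi(-w)$. Define $\Psi(x,w,A)=(a,b,G)$ by

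$$G=A-g'(x),\qquad a=\nabla f(x)-A^*z,\qquad b=s-g(x)-Gx.$$

These are the data for which $(x,z)$ is a KKT point with $g_p(x)=s$ and $g_p'(x)=A$.

Suppose that $w$ is invertible. Put $V=\Pi'(w)$ and $H=\nabla^2f(x)-\langle z,g''(x)\rangle$. For fixed $G$, the derivative of $(x,w)\mapsto(a,b)$ is

$$J(H)=\begin{pmatrix}H&A^*(I-V)\\-A&V\end{pmatrix}=F_p'(x,z)^*.\tag{5}$$

The substitution $G=A-g'(x)$ preserves volume, so $|\det\Psi'|=|\det J(H)|$.

The map $\Psi$ is locally Lipschitz. By the area formula, the triples with singular $w$ or singular $J(H)$ have a null image. Remove from $\mathcal G$ a Borel null set containing this image, and call the remainder $\mathcal G^\circ$.

For $p\in\mathcal G^\circ$, the multiplier set is convex and its points are isolated. The multiplier is therefore unique, and it is continuous on $\mathcal G^\circ$. Nonsingularity of (5) also shows that $A^*$ is injective on $\ker V$. Hence

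$$\dim\mathbb V(c_-(w),1)\le n.\tag{6}$$

**Lemma 5.** *If $\lambda\ge2\|H\|$, then $|\det J(H)|\le\det J(H+\lambda I)$. If $H\succ0$, then $\det J(H)$ does not decrease when a nonnegative matrix, diagonal in an eigenbasis of $V$, is added to the lower right block.*

*Proof.* For the first claim, we may assume $0\prec V\preceq I$ by continuity. Then

$$\det J(H)=\det V\,\det(H+A^*(V^{-1}-I)A).$$

Every eigenvalue $\mu$ of the last matrix is at least $-\|H\|$, so $|\mu|\le\mu+\lambda$.

For the second claim, $\det J(H)=\det H\,\det(V+AH^{-1}A^*(I-V))$. In the eigenbasis, all principal minors of $AH^{-1}A^*(I-V)$ are nonnegative. The determinant is thus nondecreasing in the first, diagonal, summand. □

### 3.3. Localization

Fix $0<\rho\le1/T$ and $0<\delta\le1$. For $\pi\in\mathbb R^n$, define a Euclidean norm on the data by

$$\|(a,b,G)\|_\pi^2=\|a\|^2/\rho^2+\|G\|_F^2/\rho^2+\|b+G\pi\|^2/\rho^4.$$

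Let $\mu_\pi$ be the probability density proportional to $\exp(-\|\cdot\|_\pi^2/2)$, and let $R=2\sqrt{n+m+mn}$. For a compact set $\mathcal B\subset\mathcal G^\circ$, put

$$\mathcal B(\bar p,\pi)=\{p\in\mathcal B:\|x(p)-\pi\|\le\delta,\ \|p-\bar p\|_\pi\le R\},\qquad S(\bar p)=\{\pi:\mathcal B(\bar p,\pi)\ne\emptyset\}.$$

**Lemma 6.** *If $B_\delta$ is a ball of radius $\delta$ in $\mathbb R^n$, then*

$$\mathbb P(\mathcal B)\le3\,\sup_{\bar p}\frac{\operatorname{vol}S(\bar p)}{\operatorname{vol}B_\delta}\ \sup_{\bar p,\pi}\int_{\mathcal B(\bar p,\pi)}\mu_\pi(p-\bar p)\,dp.\tag{7}$$

*For $p\in\mathcal B(\bar p,\pi)$ and $p'\in\mathcal B(\bar p,\pi')$, the minimizers $x=x(p)$ and $x'=x(p')$ satisfy*

$$\|x'-x\|^2+\mathcal D_p(x',x)+\|g_p(x')-g_{p'}(x')\|\lesssim\rho(\rho+\delta).\tag{8}$$

*Proof.* Let $\gamma$ be the density of $p$. If $p\in\mathcal B(\bar p,\pi)$, then $\|p-\bar p\|\lesssim\rho$, so $\gamma(p)\le2\gamma(\bar p)$. Integrate $\gamma(p)\mu_\pi(p-\bar p)$ over all such triples. Integrating first in $\bar p$ gives at least $\frac34\mathbb P(\mathcal B)\operatorname{vol}B_\delta$, by Markov's inequality. Replacing $\gamma(p)$ by $2\gamma(\bar p)$ and integrating first in $p$ then gives (7).

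Put $d=x'-x$. At both $x$ and $x'$, comparison with $g_{\bar p}$ gives $\|g_p-g_{p'}\|\lesssim\rho(\rho+\delta+\|d\|)$. Also $\|a-a'\|\lesssim\rho$. Adding (3) for $p$ and for $p'$ yields

$$\|d\|^2+\mathcal D_p(x',x)\lesssim\rho(\rho+\delta+\|d\|),$$

which implies (8). □

By inner regularity, an estimate obtained from (7) for all compact subsets of a Borel event holds for the event itself.

### 3.4. Decay of the Defect

For $p\in\mathcal G^\circ$, let $(x,w,A)$ be the triple of its minimizer and multiplier. Let $c^l$ be the sum of the spectral idempotents of $w$ with eigenvalue at most $\rho_l^2$. Put $q_l=\dim\mathbb V(c^l,1)$.

Let $k_l$ be the number of singular values of $P_{c^l}A$ that exceed $U\rho_l$. Here $U=M^C$ is fixed in the next proof, independently of $T$. Define

$$j_l=q_l-k_l,\qquad\nu_l=n-k_l,\qquad\Delta_l=j_l\nu_l.$$

We call $\Delta_l$ the *defect* at level $l$.

**Proposition 2.** *For $1\le l\le\ell$, each of the following subsets of $\mathcal G^\circ$ has probability $\lesssim1/T$:*

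*(a) $\Delta_{l+1}\ge1$ and $\nu_l\le4\Delta_{l+1}$;*

*(b) $\nu_l=0$, and $w$ has an eigenvalue in $(0,\rho_{l+1}^2]$.*

*Proof.* At the cost of a factor $M^3$, we may fix the values of $\nu_l,j_{l+1},\nu_{l+1}$. Let $\mathcal B$ be a compact subset of the resulting event. We apply Lemma 6 with $\rho=\rho_l$ and $\delta=\rho/M^C$.

*Step 1: comparison with a convex problem.* Fix $\bar p$ and $\pi$. Define $\Psi_\pi$ as $\Psi$ was defined, but for the functions

$$f(x)+L\|x-\pi\|^2,\qquad g(x)-L\|x-\pi\|^2e.$$

Their Lagrangian has Hessian $H_\pi=H+2L(1+\operatorname{tr}z)I$, which is positive definite throughout $\Omega$. Two triples with the same image under $\Psi_\pi$ therefore have the same $x,s,A$. If their multipliers differ, the whole segment between the triples has that image. Thus $\Psi_\pi$ is injective on the set where $w$ and $J(H_\pi)$ are nonsingular. By the area formula,

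$$h:=\mu_\pi(\Psi_\pi-\bar p)\det J(H_\pi)\quad\text{satisfies}\quad h\ge0,\quad\int h\le1.\tag{9}$$

Passing from $\Psi$ to $\Psi_\pi$ changes $a$, $G$ and $b+G\pi$ by

$$2L(x-\pi),\qquad2Le(x-\pi)^T,\qquad-L\|x-\pi\|^2e,$$

respectively. Choose $\delta=\rho/M^C$ so that $\|\Psi_\pi-\Psi\|_\pi\le1/R$ whenever $\|x-\pi\|\le\delta$.

Let $\Sigma$ be the compact set of triples belonging to the minimizers for $p\in\mathcal B(\bar p,\pi)$. On $\Sigma$, we have $\mu_\pi(\Psi-\bar p)\le8\mu_\pi(\Psi_\pi-\bar p)$. Since $\|H\|\le L(1+\operatorname{tr}z)$, Lemma 5 and the area formula give

$$\int_{\mathcal B(\bar p,\pi)}\mu_\pi(p-\bar p)\,dp\le8\int_\Sigma h.\tag{10}$$

*Step 2: the volume of $S(\bar p)$.* Fix one $p\in\mathcal B(\bar p,\pi)$, with triple $(x,w,A)$. For any $p'\in\mathcal B(\bar p,\pi')$, put $x'=x(p')$ and $d=x'-x$. By (8) and Lemma 3 with $\tau=\rho^2$,

$$\|d\|\lesssim\rho,\qquad\|P_{c^l}g_p(x')\|\lesssim\rho^2.$$

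Taylor's formula and $\|P_{c^l}s\|\lesssim\rho^2$ now give $\|P_{c^l}Ad\|\lesssim\rho^2$.

Consider the span of the $n-\nu_l$ right singular vectors of $P_{c^l}A$ with singular value above $U\rho$. The component of $d$ in this span has norm $\lesssim\rho/U$. Fix $U$ so that it is at most $\delta/n$. Then $S(\bar p)$ lies in the product of an $(n-\nu_l)$-dimensional ball of radius $(1+1/n)\delta$ and a $\nu_l$-dimensional cube of side $\lesssim\delta$. The volume of the unit ball of $\mathbb R^{k-1}$ is at most $k$ times that of $\mathbb R^k$. Consequently,

$$\operatorname{vol}S(\bar p)\le3M^{C\nu_l}\operatorname{vol}B_\delta.\tag{11}$$

*Step 3: event (a).* Fix $(x,w)$ with $\|x-\pi\|\le\delta$ and $\|z\|\le Z$. Write $A$ in an orthonormal basis adapted to the Peirce decomposition of $w$. This basis diagonalizes $V$ and contains a basis of $\mathbb V(c^{l+1},1)$.

Each row of $A$ enters one row and one column of $J(H_\pi)$, so the determinant has degree at most two in that row. The map $A\mapsto\Psi_\pi$ is affine. Along a unit direction in $A$, the second derivative of $\|\Psi_\pi-\bar p\|_\pi^2/2$ lies between $\rho^{-2}$ and $(2+Z^2)\rho^{-2}$.

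Apply Lemma 1 to the block $P_{c^{l+1}}A$, with the other rows fixed and $\varepsilon=U\rho/T$. Integrating over the remaining variables and using (9), we obtain $\int_\Sigma h\le(M^C/T)^{\Delta_{l+1}}$. Together with (7), (10), (11) and $\nu_l\le4\Delta_{l+1}$, this gives

$$\mathbb P(\mathcal B)\le(M^{C}/T)^{\Delta_{l+1}}\le M^C/T$$

for a larger $C$.

*Step 4: event (b).* For $t\ge0$, the map

$$\Gamma_t(x,w,A)=(x,w+tc_+(w),A)$$

is injective and $C^1$ on the triples with invertible $w$. It satisfies $\Psi_\pi\circ\Gamma_t=\Psi_\pi+(0,tc_+(w),0)$. The Jacobian of this composition is obtained by adding $tc_+'(w)$ to the lower right block of $J(H_\pi)$. This term is diagonal and nonnegative in the Peirce basis, so Lemma 5 applies.

If $t\le\rho^2/(R\sqrt r)$, the Gaussian factor on $\Sigma$ decreases by a factor of at most 8. A change of variables therefore gives

$$\int_{\Gamma_t\Sigma}h\ge\frac18\int_\Sigma h.$$

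On $\Gamma_t\Sigma$, the smallest positive eigenvalue of $w$ lies in $(t,t+\rho_{l+1}^2]$. These sets are thus disjoint for $t=0,\rho_{l+1}^2,2\rho_{l+1}^2,\dots$. By (9), $\int_\Sigma h\lesssim T^{-2}$. Since $\nu_l=0$, estimates (7), (10) and (11) complete the proof. □

Suppose that event (a) fails and $\Delta_{l+1}\ge1$. Because $q_{l+1}\le q_l$,

$$4\Delta_{l+1}<\nu_l=j_l+n-q_l\le j_l+\nu_{l+1}-j_{l+1}<j_l+\Delta_{l+1}.$$

Hence $j_l>3\Delta_{l+1}$. Outside all the events (a), we conclude that

$$\Delta_2\le n/4,\qquad12\,\Delta_{l+1}^2\le\Delta_l\quad(1\le l\le\ell).\tag{12}$$

### 3.5. A Spectral Gap Removes the Defect

**Proposition 3.** *The subset of $\mathcal G^\circ$ on which $q_3=q_{35}$ and $\Delta_{35}\ge1$ has probability $\lesssim1/T$.*

*Proof.* Fix the value $q=q_{35}$ and a compact subset $\mathcal B$ of the event. Put $j=\max(q-n,0)+1$. Since $j_{35}\ge1$ and $\nu_{35}\ge1$, we have $j_{35}\ge j$ on $\mathcal B$.

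Use Lemma 6 with $\rho=\rho_{28}$ and $\delta=M^C\rho$. Choose this $C$ so that (8) gives $\|x'-x\|\le\delta/n$. Then $\operatorname{vol}S(\bar p)\le3\operatorname{vol}B_\delta$, and it remains to bound the last factor in (7).

Fix $p'\in\mathcal B(\bar p,\pi)$, with minimizer $x'$, slack $s'=g_{p'}(x')$ and idempotent $c'=c^{35}(p')$. Let $p\in\mathcal B(\bar p,\pi)$ be arbitrary, with minimizer $x$. As $j_{35}(p)\ge j$, there is a $j$-dimensional subspace on which

$$\|\mathcal A_p(x)^*\eta\|\lesssim\rho_{35}\|\eta\|=\rho^{5/4}\|\eta\|.$$

Apply Lemma 4 with $B=\mathcal A_p(x)$, $E=\mathcal A_p(x')-\mathcal A_p(x)$ and $\varepsilon=\rho_{14}=\sqrt\rho$. By (8), $\|E\|\lesssim\rho$, $D\lesssim\rho^2$ and $\|g_p(x')-s'\|\lesssim\rho^2$. We obtain a $j$-dimensional subspace on which

$$\|(g'(x')+G)^*\eta\|+\|s'\cdot\eta\|\lesssim\rho^{5/4}\|\eta\|.$$

Since $q_3(p')=q_{35}(p')$, the operator $\mathcal L(s')$ is at least $\rho_3^2/2$ on the invariant subspace $\mathbb V(c',1)^\perp$. Therefore

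$$\|\eta-P_{c'}\eta\|\lesssim\rho^{5/4}\rho_3^{-2}\|\eta\|=(\rho/T)\|\eta\|.$$

Projecting by $P_{c'}$ gives a $j$-dimensional subspace of $\mathbb V(c',1)$ on which

$$\|(g'(x')+G)^*\eta\|\lesssim(\rho/T)\|\eta\|.\tag{13}$$

Here $x'$ and $c'$ do not depend on $p$, so (13) is a condition on $G$ alone. Under the density $\mu_\pi(p-\bar p)$, the entries of $G$ are independent Gaussians of variance $\rho^2$. Since $n-q+j\ge1$, Lemma 1 bounds the probability of (13) by $M^C/T$. □

### 3.6. Proof of Theorem 1

Choose $T$ so large that all the events of Propositions 2 and 3 together have probability at most $1/M$. By Proposition 1, and because $4/M\le\theta$, it suffices to treat $p\in\mathcal G^\circ$ outside these events. Uniqueness, the multiplier bound and (iii) have already been established. Let $(x,w,A)$ be the triple of the minimizer.

*Step 1: $\Delta_\ell=0$.* By (12), $\Delta_l\le n^{2^{2-l}}$ for $l\ge2$. If $K$ is reducible, this gives $\Delta_{\ell-1}\le2$, and then $\Delta_\ell=0$.

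Let $K$ be irreducible, and suppose that $\Delta_{35}\ge1$. By (12),

$$1\le\Delta_{35}\le\Delta_3<\sqrt n/6.$$

Whenever $\Delta_l\ge1$, we have $|q_l-n|=|j_l-\nu_l|<\Delta_l$. It follows that

$$0\le q_3-q_{35}<\sqrt n/3<\sqrt{q_3}.$$

By (2), $q_3=q_{35}$. This is the excluded event of Proposition 3.

*Step 2: $j_{\ell+1}=0$.* If $j_\ell=0$, this holds because both the subspace $\mathbb V(c^l,1)$ and the threshold $U\rho_l$ decrease with $l$. Otherwise $\nu_\ell=0$. Since event (b) fails, $c^{\ell+1}=c_-(w)$, and (6) gives $j_{\ell+1}\le\nu_{\ell+1}$. By (12), $\Delta_{\ell+1}=0$, so again $j_{\ell+1}=0$.

From now on write $\rho=\rho_{\ell+1}$ and $c=c^{\ell+1}$. We have shown that

$$\|A^*\eta\|\ge\rho\|\eta\|\quad\text{for }\eta\in\mathbb V(c,1).\tag{14}$$

This proves (ii), because $\ker\mathcal L(s)=\mathbb V(c_-(w),1)\subset\mathbb V(c,1)$.

*Step 3: strict complementarity.* Write $s=\sum s_ic_i$ and $z=\sum z_ic_i$ in a frame of $w$. Suppose that $s_i\le\rho^5$. By (14), there is $d$ with

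$$P_cAd=3\rho^5c_i,\qquad\|d\|\le3\rho^4.$$

Lemma 2 applies to $s+Ad$ with $\varsigma=\rho/2$, so $\operatorname{dist}(g_p(x+d),K)\lesssim\rho^6$. As $z\in\mathbb V(c,1)$, stationarity gives

$$f_p(x+d)-f_p(x)\le3\rho^5z_i+M^C\rho^8.$$

On the other hand, Lemma 3 gives $4D_{\rho^5}(g_p(x+d),s)\ge\rho^5-M^C\rho^8$. Substitution into (3) yields

$$\rho^5/4\le3Z\rho^5z_i+M^C\rho^6.$$

For large $T$, this forces $z_i\ge1/(24Z)\ge\rho^5$. Every eigenvalue of $s+z$ is thus at least $\rho^5$, which proves (i).

*Step 4: the inverse Jacobian.* Consider the equation $J(H)(d,\xi)=(\alpha,\beta)$, and let $P$ be the orthogonal projector onto $\ker V$. By Step 3, the nonzero eigenvalues of $V$ are at least $\rho^C$. Using (14), solve

$$-PAd_1=P\beta,\qquad V\xi_1=(I-P)(\beta+Ad_1)$$

with $\|(d_1,\xi_1)\|\le\rho^{-C}\|\beta\|$. Subtracting this pair reduces the estimate to the case $\beta=0$.

The inverse function theorem gives a $C^1$ curve of KKT points $(x(t),z(t))$ for the data $(a+t\alpha,b,G)$, with $\dot x(0)=d$. All the points $x(t)$ are feasible for (1). The function $t'\mapsto\langle z(t),g_p(x(t'))\rangle$ is nonnegative and vanishes at $t'=t$, so its derivative vanishes there. Stationarity then gives

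$$\frac{d}{dt}f_p(x(t))=t\langle\alpha,\dot x(t)\rangle.$$

Hence $f_p(x(t))-f_p(x)=t^2\langle\alpha,d\rangle/2+o(t^2)$, and (3) implies $\|d\|\le Z\|\alpha\|$. The second row of (5) now bounds $(I-P)\xi$, and the first row together with (14) bounds $P\xi$. Therefore

$$\|F_p'(x,z)^{-1}\|=\|J(H)^{-1}\|\le\rho^{-C}.$$

Finally, the map $y\mapsto|y|=2\Pi(y)-y$ is nonexpansive. For $\|y-w\|\le\rho^5/2$, all eigenvalues of $|y|$ are consequently at least $\rho^5/2$. Differentiating $|y|^2=y^2$ gives

$$\Pi'(y)=\tfrac12\big(I+\mathcal L(|y|)^{-1}\mathcal L(y)\big).$$

So $F_p'$ is $\rho^{-C}$-Lipschitz on a ball of radius $\rho^C$. On a smaller ball of the same form, its inverse has norm at most twice the bound at the center. Since $1/\rho=T^{\ell+1}$, assertions (i)–(iv) hold with $\kappa=M^{C\ell}$. □

## 4. Application

Theorem 1 makes the convergence neighborhood of the SQP method in [1] explicit for problem (1). Write $u=(x,z)$, and let $H_k$ be the Hessian of $f_p-\langle z^k,g_p\rangle$ at $x^k$. The SQP subproblem is

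$$\min_d\ \langle\nabla f_p(x^k),d\rangle+\tfrac12\langle d,H_kd\rangle\quad\text{s.t.}\quad g_p(x^k)+g_p'(x^k)d\in K.\tag{15}$$

The initial multiplier below is a least-squares estimate of the type used by Glad and Polak [22].

**Algorithm 1.**

*Step 0.* Given $x^0\in\Omega$, let $z^0$ minimize $\|\nabla f_p(x^0)-g_p'(x^0)^*z\|^2+\|g_p(x^0)\cdot z\|^2$ over $\mathbb V$. Set $k=0$.

*Step 1.* Take either of the following steps.

* Newton: $u^{k+1}=u^k-F_p'(u^k)^{-1}F_p(u^k)$.
* SQP: among the KKT pairs $(d,z)$ of (15), choose one for which $u^{k+1}=(x^k+d,z)$ is nearest to $u^k$.

*Step 2.* Increase $k$ by one and return to Step 1.

**Theorem 2.** *Let $p$ lie outside the exceptional set constructed in Theorem 1, and let (1) have a global minimizer $x^*$ with $\|x^*\|\le1$. There is an absolute constant $C$ with the following property. If*

$$f_p(x^0)\le f_p(x^*)+\kappa^{-C},\qquad\operatorname{dist}(g_p(x^0),K)\le\kappa^{-C},$$

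*then Algorithm 1 is well defined and $\|u^k-(x^*,z^*)\|\le2^{-2^k}$ for all $k$.*

*Proof.* Put $u^*=(x^*,z^*)$ and $W=F_p'(u^*)$. Let $\kappa_1$ be a sufficiently large absolute power of $\kappa$.

By (i) and (ii), $\|\mathcal A_p(x^*)^*\eta\|\ge\kappa^{-C'}\|\eta\|$ for an absolute constant $C'$. By (iii), $x^0$ is so close to $x^*$ that half this bound holds at $x^0$. The least-squares residual at $z^*$ has norm $\lesssim\|x^0-x^*\|$. Hence $\|z^0-z^*\|\lesssim\kappa^{C'}\|x^0-x^*\|$. Taking $C$ large gives $\|u^0-u^*\|\le1/(2\kappa_1)$.

It remains to prove that

$$\|u^k-u^*\|\le\frac1{2\kappa_1}\quad\Longrightarrow\quad\|u^{k+1}-u^*\|\le\kappa_1\|u^k-u^*\|^2.\tag{16}$$

For a Newton step, this follows from (iv) and Taylor's formula.

For an SQP step, let $\widetilde F$ be the KKT map of (15) in the variables $(x^k+d,z)$. Taylor's formula gives $\|\widetilde F(u^*)\|\lesssim\|u^k-u^*\|^2$. The estimate of $\Pi'$ at the end of Section 3 gives $\|\widetilde F'-W\|\le1/(2\kappa)$ on the ball of radius $2/\kappa_1$ about $u^*$.

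Thus $u\mapsto u-W^{-1}\widetilde F(u)$ is a contraction of this ball. Its unique fixed point is within $2\kappa\|\widetilde F(u^*)\|$ of $u^*$, and so satisfies the bound in (16). Any zero of $\widetilde F$ at least as near to $u^k$ lies in the same ball. The fixed point is therefore $u^{k+1}$. □

The theorem does not address the cost of finding $x^0$, which remains a nonconvex global problem. For an irreducible cone, it shows that this search need only reach an inverse polynomial accuracy.

## 5. Conclusion

After a Gaussian perturbation of the affine terms, a global minimizer of (1) in the unit ball is, with high probability, nondegenerate and strictly complementary, with a well-conditioned KKT Jacobian. The constants are polynomial for irreducible cones and have exponent $O(\log\log n)$ for all symmetric cones. Irreducibility enters only through the dimension gaps (2). We do not know whether the exponent can be made constant for the orthant.

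## References

[1] Y. Wang and D. Kong, "Jacobian nonsingularity in nonlinear symmetric conic programming problems and its application," *Mathematical Problems in Engineering*, 2020.

[2] S. M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research*, vol. 5, pp. 43–62, 1980.

[3] J. F. Bonnans and H. Ramírez, "Perturbation analysis of second-order cone programming problems," *Mathematical Programming*, vol. 104, pp. 205–227, 2005.

[4] D. Sun, "The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications," *Mathematics of Operations Research*, vol. 31, pp. 761–776, 2006.

[5] J. Ma and D. Sun, "The Aubin property for generalized equations over C²-cone reducible sets," arXiv:2509.14194.

[6] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research*, vol. 4, pp. 425–430, 1979.

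[7] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Mathematical Programming*, vol. 77, pp. 111–128, 1997.

[8] D. Dorsch, W. Gómez, and V. Shikhman, "Sufficient optimality conditions hold for almost all nonlinear semidefinite programs," *Mathematical Programming*, vol. 158, pp. 77–97, 2016.

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, pp. 513–534, 2016.

[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of termination of linear programming algorithms," *Mathematical Programming*, vol. 97, pp. 375–404, 2003.

[11] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis," arXiv:2410.21636.

[12] T. Pumir, S. Jelassi, and N. Boumal, "Smoothed analysis of the low-rank approach for smooth semidefinite programs," arXiv:1806.03763.

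[13] "Semidefinite programming is almost always polynomial time," arXiv:2612.27844.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, pp. 855–881, 2006.

[15] P. Bürgisser, F. Cucker, and M. Lotz, "The probability that a slightly perturbed numerical analysis problem is difficult," *Mathematics of Computation*, vol. 77, pp. 1559–1583, 2008.

[16] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, American Mathematical Society, 1995.

[17] F. Wegner, "Bounds on the density of states in disordered systems," *Zeitschrift für Physik B*, vol. 44, pp. 9–15, 1981.

[18] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[20] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, 1994.

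[21] D. Sun and J. Sun, "Löwner's operator and spectral functions in Euclidean Jordan algebras," *Mathematics of Operations Research*, vol. 33, pp. 421–445, 2008.

[22] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth," *Mathematical Programming*, vol. 17, pp. 140–155, 1979.
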